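# Graph Conditions for Time-Invariant Disturbance Accommodation with Limited Plant Model Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a network of scalar discrete-time subsystems can be stabilized, and its disturbances rejected, by linear time-invariant subcontrollers whose designers each see only part of the plant model. The order of the subcontrollers and their dependence on the available data are unrestricted. Suppose first that each designer knows only its own subsystem. For every plant graph and measurement pattern, we prove that a design for couplings of arbitrary size exists if and only if the couplings that cannot be cancelled directly form an acyclic graph. Suppose next that each subcontroller measures only its own state. Sequential loop closing then succeeds if every strongly connected set of subsystems has a member who knows the models of the whole set. We prove that this condition is necessary for any design if the plant graph is complete, if model knowledge is transitive, or if the input delay is at least the square of the number of subsystems. In these negative cases every design fails on some plant in a fixed finite set, although each plant can be controlled when its model is known. For undelayed inputs and own-state measurements, we also show that the largest admissible coupling tends to the small-gain bound on networks with a long cycle, provided that the cycle contains a bounded set of subsystems that no designer on it knows in full. The proofs combine Cartan's theorem on zero-free holomorphic functions with Ramsey theory.

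## 1 Introduction

The subcontrollers of a large interconnected system are often designed by different parties, none of whom holds the complete plant model. Langbort and Delvenne [2] proposed to study such designs through their competitive ratio, the worst-case ratio of their cost to the optimal cost. Farokhi, Langbort, and Johansson developed this idea for structured state feedback [3] and for disturbance accommodation [1]. They describe a problem by three graphs. The plant graph records which subsystems interact, the control graph records which states each subcontroller measures, and the design graph records which models each designer knows.

The results of [1] rest on two assumptions: every subsystem is fully actuated, and the control graph contains the plant graph. Each subcontroller can then cancel all incoming couplings, so stability is immediate and only the cost is at issue. In [3], full actuation is relaxed for subsystems that affect no others. Later work gives numerical designs for other control graphs [4] and nonlinear adaptive designs [5]. Near-optimal distributed controllers can also be obtained by letting the measurement radius grow [6, 7]. These results leave open a question that comes before optimality. If the couplings cannot be cancelled, how much of the model must the designers know to obtain a stable closed loop at all?

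When the model is known to everyone, existence is decided by the theory of fixed modes [8, 9]. This theory presents no obstacle for the plants considered here, since each of them admits a fully decentralized deadbeat controller. We show that limited model information creates an obstacle of its own.

In this paper, we keep the plants of [1], allow an arbitrary control graph, and allow an input delay $\tau\ge0$. We consider all linear time-invariant subcontrollers of finite order. Our main results are as follows.

- **Local models.** If each designer knows only its own subsystem, arbitrarily strong couplings can be handled exactly when the couplings that cannot be cancelled form an acyclic graph (Theorem 4.2). In particular, if the plant graph has a cycle, one step of input delay makes the problem unsolvable, even with full state measurements.
- **Local measurements.** If each subcontroller measures only its own state, every cycle must contain a designer who knows the models of the entire cycle. The knowledge required by sequential loop closing [10, 11] is necessary and sufficient for complete plant graphs, for transitive design graphs, and, when $\tau\ge n^2$ for $n$ subsystems, for all plant and design graphs (Theorem 5.2 and Corollary 5.3).
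- **Critical coupling.** Let measurements be local and $\tau=0$. Suppose that a long cycle contains a bounded set of subsystems that no designer on it knows in full. Then the best design tolerates asymptotically no more coupling than a small-gain design that ignores the coupling values (Theorem 6.1).

The closest impossibility results concern simultaneous stabilization, where theorems of Picard and Landau type show that one controller cannot stabilize certain triples of plants [12, 13]. Our use of value distribution theory follows that work. Here, however, the controller changes with the plant. On a ring, for example, each subcontroller may be retuned using all the models but one. We also differ from string instability results such as [14], because our conclusion is actual instability and no bound is placed on gains or transients.

The main tool is Lemma 3.4. It shows that a large family of stable characteristic polynomials, assembled from partially informed designs, has a bounded mixed logarithmic difference. Its analytic input is a theorem of Cartan [15]. The use of Ramsey theory and of alternating sums over boxes against partially informed parties is borrowed from multiparty communication complexity [18, 19].

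Section 2 states the problem, and Section 3 develops the tools. Sections 4 and 5 treat the influence of the plant and control graphs and of the design graph. Section 6 determines the critical coupling on long cycles. Section 7 shows that time-invariance cannot be dropped, and Section 8 concludes.

### 1.1 Notation

We write $[N]=\{1,\dots,N\}$. The $i$th row of a matrix $A$ is $A_i$, and $A_{ST}$ is its submatrix with rows in $S$ and columns in $T$. The $i$th unit vector is $e_i$.

Graphs are directed and have node set $[n]$. A *cycle* is a directed cycle through at least two distinct nodes, so self-loops are not cycles. A set of nodes is *strongly connected* if it induces a strongly connected subgraph of the plant graph, and single nodes count as such sets. A graph is *totally disconnected* if its only edges are self-loops.

The variable $\lambda$ denotes a one-step delay, and $\hat x(\lambda)=\sum_{k\ge0}x(k)\lambda^k$. If $f(0)=1$, then $\log f$ is the branch that vanishes at $0$.

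## 2 Mathematical Formulation

### 2.1 Plant Model

Fix a plant graph $G_{\mathcal P}$, a constant $\epsilon>0$, and an integer $\tau\ge0$. The plants are

$$
x(k+1)=Ax(k)+B\big(u(k-\tau)+w(k)\big),\qquad w(k+1)=Dw(k), \tag{1}
$$

with $x(0)=x_0$, $w(0)=w_0$, and $u(k)=0$ for $k<0$. The matrices are real and $n\times n$. We require $a_{ij}=0$ unless $(j,i)$ is an edge of $G_{\mathcal P}$. The matrices $B$ and $D$ are diagonal, and $|b_{ii}|\ge\epsilon$. The *model* of subsystem $i$ is $(A_i,b_{ii},d_{ii})$.

The case $\tau=0$ is that of [1]. For $\tau\ge1$, a subsystem together with its delay line is underactuated.

Let $\mathcal P$ be the set of all such triples $(A,B,D)$. Let $\mathcal P(L,\delta)$ be the subset on which

$$
\sum_{j\ne i}|a_{ij}|\le L,\qquad |d_{ii}|\le\delta\qquad\text{for all } i .
$$

### 2.2 Controller Model

Fix a control graph $G_{\mathcal K}$ containing all self-loops. Subcontroller $i$ is a finite-dimensional linear time-invariant system with zero initial state. Its inputs are the states $x_j$ for which $(j,i)$ is an edge of $G_{\mathcal K}$, and its output is $u_i$. As in [1], subcontrollers have no state variables in common.

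If $F_i$ is the state matrix of subcontroller $i$ and $p_i(\lambda)=\det(I-\lambda F_i)$, then

$$
p_i(\lambda)\,\hat u_i(\lambda)=\kappa_i(\lambda)\,\hat x(\lambda). \tag{2}
$$

Here $p_i(0)=1$, and $\kappa_i$ is a row of real polynomials with $\kappa_{ij}=0$ whenever $x_j$ is not measured. Conversely, every such pair $(p_i,\kappa_i)$ is realized by the observer canonical form.

### 2.3 Control Design Methods

Fix a design graph $G_{\mathcal C}$ containing all self-loops. We say that $i$ *knows* $j$ if $(j,i)$ is an edge of $G_{\mathcal C}$. The design graph is *transitive* if $i$ knows $l$ whenever $i$ knows $j$ and $j$ knows $l$.

A *design strategy* assigns a controller to each plant so that subcontroller $i$ depends only on the models of the nodes that $i$ knows. No continuity is assumed, and the order may vary with the models. The three graphs, $\epsilon$, and $\tau$ are public.

### 2.4 Performance Metric

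The cost is

$$
J=\sum_{k\ge0}\big(\|x(k)\|^2+\|u(k-\tau)+w(k)\|^2\big).
$$

**Definition 2.1.** A controller *accommodates* $(A,B,D)$ if the closed loop is internally stable and $J<\infty$ for all $x_0,w_0$. A strategy is *universal* if it accommodates every plant in $\mathcal P$. The *critical coupling* is

$$
L^*(\delta)=\sup\{L\ge0:\ \text{some strategy accommodates every plant in }\mathcal P(L,\delta)\}.
$$

Internal stability refers to the plant, delay, and controller states with $w=0$. This standard requirement is not stated separately in [1].

In the definition of $L^*$, the strategy may depend on $L$ and $\delta$. Thus $L^*(\delta)<\infty$ is stronger than the absence of a universal strategy. Since $L^*(\delta)\le L^*(0)$, finiteness need only be proved for $\delta=0$.

## 3 Preliminary Results

### 3.1 Closed-Loop Polynomial Matrix

Equations (1) and (2) give

$$
M(\lambda)\hat x=\operatorname{diag}(p_i)\big(x_0+\lambda B(I-\lambda D)^{-1}w_0\big),\qquad
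M_i=p_i\,(e_i^T-\lambda A_i)-\lambda^{\tau+1}b_{ii}\kappa_i . \tag{3}
$$

Note that $M(0)=I$ and that the row $M_i$ depends only on the models that $i$ knows. Put $\chi=\det M$. Taking a Schur complement with respect to the controller and delay states shows that $\chi(\lambda)=\det(I-\lambda A_{\rm cl})$, where $A_{\rm cl}$ is the closed-loop state matrix.

**Lemma 3.1.** *A controller accommodates $(A,B,D)$ if and only if $\chi$ has no zero in $|\lambda|\le1$ and $p_i(1/d_{ii})=0$ whenever $|d_{ii}|\ge1$.*

*Proof:* The first condition is internal stability, so assume that it holds. Since $u(k-\tau)+w(k)=B^{-1}(x(k+1)-Ax(k))$, the cost is finite exactly when $\hat x$ has no pole in the closed unit disc. Both $M$ and $M^{-1}$ are holomorphic there. By (3), the cost is therefore always finite exactly when no $p_i/(1-d_{ii}\lambda)$ has a pole in that disc. ∎

The second condition is the internal model principle. We call a strategy *deadbeat* if, for every plant in $\mathcal P$, we have $\chi\equiv1$ and $1-d_{ii}\lambda$ divides $p_i$ for all $i$. Such a strategy is universal, and it brings $x$ to zero in finite time.

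**Lemma 3.2.** *Let $\psi$ be a real polynomial with $\psi(0)=1$, and let $b\neq0$ and $d$ be real. There are real polynomials $p,\kappa$ such that $p(0)=1$, $1-d\lambda$ divides $p$, and $p\psi-\lambda^{\tau+1}b\kappa=1$.*

*Proof:* Let $p$ be $1-d\lambda$ times the Taylor polynomial of degree $\tau$ of $1/((1-d\lambda)\psi)$. Then $\lambda^{\tau+1}$ divides $p\psi-1$. ∎

### 3.2 Families of Stable Closed Loops

We use two classical theorems.

**Cartan's theorem** ([15]; see [16, Theorem 1.9]). *Consider a sequence of tuples $(f_1,\dots,f_c)$ of zero-free holomorphic functions on the open unit disc with $f_1+\dots+f_c=0$. There are a subsequence, a set $I\subseteq[c]$, and an index $i\in I$ with the following properties. The ratios $f_j/f_i$, $j\in I$, are uniformly bounded on compact sets, and their sum tends to zero uniformly on compact sets.*

**Product Ramsey theorem** ([17, Section 5.1]). *Given $s$, $Q\le Q'$, and a number of colours, there is an $N$ with the following property. For every colouring of the $s$-tuples of $Q$-element subsets of $[N]$, there are $Q'$-element sets $S_1,\dots,S_s\subseteq[N]$ such that all tuples $(T_1,\dots,T_s)$ with $T_j\subseteq S_j$ have the same colour.*

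**Lemma 3.3.** *For each $c\ge2$ and $\rho\in(0,1)$ there is a constant $C_0$ such that every tuple as in Cartan's theorem has indices $i\ne j$ with*

$$
\left|\log\frac{f_j(\lambda)f_i(0)}{f_i(\lambda)f_j(0)}\right|\le C_0\qquad\text{for }|\lambda|\le\rho .
$$

*Proof:* Otherwise, choose a sequence whose $\nu$th tuple violates the bound with $C_0=\nu$ for every pair. By the theorems of Cartan and Montel, we may assume that the ratios $f_j/f_i$, $j\in I$, converge uniformly on compact sets.

The limits sum to zero, and the limit for $j=i$ is $1$. Hence the limit for some $j\ne i$ is not identically zero, and by Hurwitz's theorem it is zero-free. The logarithmic derivatives of this ratio then converge uniformly on $|\lambda|\le\rho$. Integrating from $0$ gives a contradiction. ∎

An array $(Y_t)_{t\in[N]^s}$ of complex numbers has *cylinder rank at most $r$* if it is a sum of $r$ products $y_1(t)\cdots y_s(t)$ in which $y_j$ does not depend on $t_j$. A product of factors, each independent of some coordinate, has cylinder rank at most one. Consequently, a determinant of size at most $n$ has cylinder rank at most $n!$ if each of its rows is independent of some coordinate.

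A *box* is a set $\prod_{j=1}^s\{\alpha_j,\beta_j\}$ with $\alpha_j<\beta_j$. Its mixed difference is

$$
\Delta Y=\sum_{t\in\prod_j\{\alpha_j,\beta_j\}}(-1)^{\#\{j:\,t_j=\alpha_j\}}\,Y_t .
$$

It vanishes if $Y$ is independent of any one coordinate.

**Lemma 3.4 (Box lemma).** *For all $s,r\ge1$ and $\rho\in(0,1)$ there are $N=N(s,r)$ and $C=C(s,r,\rho)$ with the following property. Let $\chi_t$, $t\in[N]^s$, be zero-free holomorphic functions on the open unit disc with $\chi_t(0)=1$. Suppose that, for every $\lambda$, the array $(\chi_t(\lambda))_t$ has cylinder rank at most $r$. Then some box satisfies*

$$
|\Delta\log\chi(\lambda)|\le C\qquad\text{for }|\lambda|\le\rho .
$$

*Proof:* Let $Q=rs+1$. The $Q^s$ entries of an array on $[Q]^s$ of cylinder rank at most $r$ are polynomials in the $rsQ^{s-1}$ values of its factors. Since $rsQ^{s-1}<Q^s$, these polynomials are algebraically dependent. Hence there is a relation

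$$
\sum_{\mu\in E}c_\mu\prod_{a\in[Q]^s}Y_a^{\mu_a}=0,\qquad c_\mu\ne0, \tag{4}
$$

that holds for all such arrays. The nonempty finite set $E$ of exponents depends only on $s$ and $r$. It has at least two elements, because the all-ones array satisfies (4).

Let $T=(T_1,\dots,T_s)$ be a tuple of $Q$-element subsets of $[N]$. For $a\in[Q]^s$, let $T(a)$ be the point whose $j$th coordinate is the $a_j$th smallest element of $T_j$. Substituting $Y_a=\chi_{T(a)}$ in (4) gives $|E|$ zero-free functions with sum zero. By Lemma 3.3, there are distinct $\mu,\mu'\in E$ such that $\nu=\mu-\mu'$ satisfies

$$
\Big|\sum_{a\in[Q]^s}\nu_a\log\chi_{T(a)}(\lambda)\Big|\le C_0\qquad\text{for }|\lambda|\le\rho . \tag{5}
$$

Colour $T$ by such a vector $\nu$. There are at most $|E|^2$ colours. For a suitable $N(s,r)$, the product Ramsey theorem gives sets $S_1,\dots,S_s$ of size $Q+1$ on which the colour is a fixed $\nu\ne0$.

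Choose $a^*$ with $\nu_{a^*}\ne0$. Let $\alpha_j$ and $\beta_j$ be the elements of $S_j$ in positions $a_j^*$ and $a_j^*+1$. The ordered sets $S_j\setminus\{\beta_j\}$ and $S_j\setminus\{\alpha_j\}$ agree in every position except position $a_j^*$, where they contain $\alpha_j$ and $\beta_j$, respectively.

These two choices for each $j$ give $2^s$ tuples $T$. Take the alternating sum of the corresponding sums in (5). A term with $a_j\ne a_j^*$ does not depend on the $j$th choice, so it cancels. What remains is $\nu_{a^*}\Delta\log\chi$. As $|\nu_{a^*}|\ge1$, the claim holds with $C=2^sC_0$. ∎

The constants do not depend on the degrees of the functions $\chi_t$. This is why the following results cover controllers of every order.

## 4 Plant and Control Graph Influence on Solvability

In this section each designer knows only its own model. The *residual graph* $G_{\mathcal R}$ consists of the couplings that cannot be cancelled as they arrive. For $\tau=0$, its edges are the edges of $G_{\mathcal P}$ that are not in $G_{\mathcal K}$. For $\tau\ge1$, its edges are all the edges of $G_{\mathcal P}$ other than self-loops.

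Subcontrollers can create new cycles through measured states, and these might offset a residual cycle. The next lemma is used to exclude this. For an $m\times m$ matrix $W$, the *weight* of a walk is the product of the entries $w_{ij}$ over its edges $(j,i)$. For $S\subseteq[m]$ with $|S|\ge2$, let $H_S(W)$ be the sum of the weights of the cycles whose node set is $S$.

**Lemma 4.1.** *For all $m$ and $C'$ there is a $\mu_0$ such that, if $|H_S(W)|\le C'$ for all $S$, then every cycle of length $\ell$ has weight of modulus at most $\mu_0^\ell$.*

*Proof:* Diagonal entries play no role, so set them to zero. Let $\mu(W)$ be the maximum of $|\text{weight}|^{1/\text{length}}$ over all cycles. Suppose that $\mu(W)\to\infty$ along a sequence of matrices satisfying the hypothesis.

Let $\pi_i$ be the largest modulus of the weight of a walk ending at $i$ in $W/\mu(W)$, where the empty walk has weight $1$. This number is finite because no cycle has weight of modulus above $1$. The matrix with entries $w_{ij}\pi_j/(\mu(W)\pi_i)$ has the same cycle weights as $W/\mu(W)$, and its entries have modulus at most $1$.

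Pass to a limit $W^\circ$ of these matrices. Then $H_S(W^\circ)=0$ for all $S$, while some cycle of $W^\circ$ has weight of modulus $1$. Take a shortest cycle of nonzero weight, with node set $S$. A further nonzero edge within $S$ would create a shorter such cycle. Hence $H_S(W^\circ)$ has exactly one nonzero term, a contradiction. ∎

**Theorem 4.2.** *Let $G_{\mathcal C}$ be totally disconnected, and let $G_{\mathcal P}$, $G_{\mathcal K}$, and $\tau$ be arbitrary.*

*(a) If $G_{\mathcal R}$ has no cycle, there is a deadbeat strategy.*

*(b) If $G_{\mathcal R}$ has a cycle of length $m$, then $L^*(\delta)\le L_m$ for all $\delta$, where $L_m<\infty$ depends only on $m$.*

*Proof:* (a) Apply Lemma 3.2 with $\psi=1-\lambda a_{ii}$ to obtain $p_i$ and $\kappa_{ii}$ with $M_{ii}=1$. If $\tau=0$ and $x_j$, $j\neq i$, is measured, put $\kappa_{ij}=-p_ia_{ij}/b_{ii}$, so that $M_{ij}=0$. Set the remaining entries of $\kappa_i$ to zero. The off-diagonal entries of $M$ are now supported on the acyclic graph $G_{\mathcal R}$, so $\chi\equiv1$.

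(b) Number the cycle so that its edges are $(i-1,i)$, with indices modulo $m$. Suppose that a strategy accommodates $\mathcal P(L,0)$. For $t\in[N]^m$, consider the plant with $B=\epsilon I$, $D=0$, and $a_{i,i-1}=Lt_i/N$ for $i\in[m]$, all other entries of $A$ being zero. The row $M_i$ depends only on $t_i$ for $i\le m$, and the other rows are fixed.

*Step 1: a box all of whose faces are bounded.* Let $N_0$ and $C$ be given by Lemma 3.4 with $s=r=2$ and $\rho=1/2$. Fix all coordinates except $t_i$ and $t_j$. The determinant is an alternating bilinear function of rows $i$ and $j$. It is either zero or factors through the two-dimensional quotient by the span of the other rows. It therefore has cylinder rank at most two, and Lemma 3.4 applies to every $N_0\times N_0$ subarray.

A *face* of a box in $[N]^m$ is obtained by keeping two coordinates and fixing each other coordinate at its lower or upper value. These choices form the *type* of the face. Call a face *bad* if its mixed difference of $\log\chi$ exceeds $C$ in modulus somewhere in $|\lambda|\le1/2$.

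Colour a box "good" if it has no bad face. Otherwise, colour it by the type of one of its bad faces. For $N$ depending only on $m$, the product Ramsey theorem gives a subgrid of side $N_0$ in which all boxes have one colour. If that colour were a type, then fixing the other coordinates as the type prescribes would give an $N_0\times N_0$ array in which every box is bad. This contradicts Lemma 3.4, so a good box $\prod_i\{\alpha_i,\beta_i\}$ exists.

*Step 2: cycle sums.* For $I\subseteq[m]$, let $M^I$ and $\chi^I$ correspond to the corner with $t_i=\beta_i$ exactly for $i\in I$. Define

$$
Z=(M^{\emptyset}-M^{[m]})(M^{\emptyset})^{-1}=\lambda W+O(\lambda^2).
$$

Since $M^I$ is obtained from $M^\emptyset$ by replacing the rows in $I$, the ratio $\chi^I/\chi^\emptyset$ is the principal minor on $I$ of the identity minus $Z$. Thus, near $\lambda=0$,

$$
\log\chi^I-\log\chi^\emptyset=-\sum_{l\ge1}\frac1l\operatorname{tr}\big((Z_{II})^l\big).
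$$

Let $S\subseteq[m]$ with $|S|\ge2$. Inclusion–exclusion over $I\subseteq S$ retains only the closed walks that visit every node of $S$. Hence

$$
\sum_{I\subseteq S}(-1)^{|S\setminus I|}\log\chi^I=-H_S(W)\,\lambda^{|S|}+O(\lambda^{|S|+1}).
$$

The left side is a signed sum of $2^{|S|-2}$ face differences of the good box. Cauchy's estimate gives $|H_S(W)|\le4^mC$.

*Step 3: the residual cycle.* For a residual edge, the controller does not contribute to the coefficient of $\lambda$ in $M_{i,i-1}$. Therefore

$$
w_{i,i-1}=L(\beta_i-\alpha_i)/N\ge L/N .
$$

Lemma 4.1, applied to $W_{[m][m]}$, yields $L\le N\mu_0$. This bound depends only on $m$. ∎

**Remark 4.1.** If $\tau=0$ and $G_{\mathcal K}\supseteq G_{\mathcal P}$, the residual graph is empty and part (a) gives the deadbeat controller of [1]. In the situation of part (b), a strategy fails for every $L>L_m$ on one of the $N^m$ plants used in the proof. Each of these plants can be accommodated with the same control graph when its model is known, by Theorem 5.2(a) below. If an internally unstable loop is assigned infinite cost, every strategy therefore has infinite competitive ratio.

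## 5 Design Graph Influence on Solvability

We now allow any design graph and ask what the designers must know when measurements are local. The relevant condition is the following.

> **(S)** Every strongly connected set $S$ contains a node that knows all nodes of $S$.

We first give a general test for the failure of all strategies.

**Lemma 5.1.** *Let $G_{\mathcal K}$ be totally disconnected. Let $\Sigma$ be a subgraph of $G_{\mathcal P}$ without self-loops, with node set $S$, and let $T\subseteq S$. Assume that*

1. *no node of $S$ knows all of $T$;*
2. *$\Sigma$ has a closed walk of length $\ell$ that visits all of $T$;*
3. *every closed walk in $\Sigma$ whose nodes together know all of $T$ has length at least $\ell-\tau$.*

*Then $L^*(0)<\infty$.*

*Proof:* Take $N$ and $C$ from Lemma 3.4 with $s=|T|$, $r=n!$, and $\rho=1/2$. For $t\in[N]^T$, put $\theta_i=t_i/N$ if $i\in T$ and $\theta_i=1$ otherwise. Let $a_{ij}=L\theta_i/n$ for the edges $(j,i)$ of $\Sigma$, let the other entries of $A$ vanish, and take $B=\epsilon I$ and $D=0$. These plants lie in $\mathcal P(L,0)$.

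Suppose that a strategy accommodates them. The nodes outside $S$ are decoupled, so $\chi^S=\det M_{SS}$ divides $\chi$ and is zero-free in the disc. By assumption 1, each row of $M_{SS}$ is independent of some coordinate of $t$. Lemma 3.4 gives a box on which $|\Delta\log\chi^S|\le C$ for $|\lambda|\le1/2$.

Write $q_i=M_{ii}$ and $f_i=p_i/q_i$. As $a_{ii}=0$, equation (3) gives $f_i=1+O(\lambda^{\tau+1})$. Near $\lambda=0$,

$$
\log\chi^S=\sum_{i\in S}\log q_i-\sum_{l\ge1}\frac{\lambda^l}{l}\operatorname{tr}\big((\operatorname{diag}(f_i)A)^l\big).
$$

The operator $\Delta$ annihilates every $\log q_i$. Expand the traces over closed walks. The term of a walk can depend on $t_j$ only if one of its nodes knows $j$. By assumption 3, the terms that survive $\Delta$ have $l\ge\ell-\tau$. Replacing all $f_i$ by $1$ changes such a term by $O(\lambda^{l+\tau+1})$, which is $O(\lambda^{\ell+1})$. The other terms are annihilated both before and after this replacement. Consequently,

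$$
\text{the coefficient of }\lambda^\ell\text{ in }\Delta\log\chi^S\text{ is }-\tfrac1\ell\,\Delta\operatorname{tr}(A^\ell). \tag{6}
$$

A closed walk of length $\ell$ that visits each $j\in T$ exactly $c_j$ times contributes

$$
(L/n)^\ell\prod_{j\in T}\big((\beta_j/N)^{c_j}-(\alpha_j/N)^{c_j}\big)\ \ge\ 0
$$

to $\Delta\operatorname{tr}(A^\ell)$. The walk in assumption 2 contributes at least $(L/(nN))^\ell$. Cauchy's estimate now gives $(L/(nN))^\ell\le\ell\,2^\ell C$, which bounds $L$. ∎

**Theorem 5.2.** *Let $G_{\mathcal K}$ be totally disconnected, and let $G_{\mathcal P}$, $G_{\mathcal C}$, and $\tau$ be arbitrary.*

*(a) If (S) holds, there is a deadbeat strategy.*

*(b) If (S) fails, then $L^*(\delta)<\infty$ for all $\delta$, provided that at least one of the following holds:*

- *(i) (S) fails on the node set of a cycle of $G_{\mathcal P}$;*
- *(ii) $G_{\mathcal C}$ is transitive;*
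- *(iii) $\tau\ge n^2$.*

*Proof:* (a) This is sequential loop closing [10, 11], with the required knowledge made explicit. By induction on $|S|$, we construct subcontrollers for any node set $S$ such that $\det M_{SS}\equiv1$ and $1-d_{ii}\lambda$ divides $p_i$. Each subcontroller will depend only on the models of those nodes of $S$ that its designer knows.

If $S$ is not strongly connected, $M_{SS}$ is block triangular along its strong components. We apply the induction hypothesis to each component.

Otherwise, choose $v\in S$ that knows all of $S$, and apply the induction hypothesis to $S'=S\setminus\{v\}$, which may be empty. Then $M_{S'S'}^{-1}$ is polynomial, and

$$
\det M_{SS}=p_v\psi-\lambda^{\tau+1}b_{vv}\kappa_{vv},\qquad
\psi=1-\lambda a_{vv}+\lambda A_{vS'}M_{S'S'}^{-1}M_{S'v}.
$$

Designer $v$ can compute $\psi$, since $\psi$ depends only on the models in $S$. Lemma 3.2 completes the induction.

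(b) We apply Lemma 5.1. In case (i), let $\Sigma$ be the cycle, $T=S$ its node set, and $\ell=|S|$. No closed walk in $\Sigma$ is shorter than $\ell$.

In the other two cases, let $S$ be a strongly connected set violating (S). Let $\Sigma$ be the subgraph that it induces, without self-loops. In case (iii), take $T=S$. Some closed walk of length $\ell\le n(n-1)\le\tau$ visits all of $S$, so assumption 3 holds trivially.

In case (ii), call $v\in S$ *maximal* if it knows every node of $S$ that knows it. By transitivity and finiteness, every node of $S$ is known by a maximal node. If all maximal nodes knew one another, each would know all of $S$. Hence there are two maximal nodes neither of which knows the other. Among all such pairs, choose $T=\{v,v'\}$ so that the length $\ell$ of a shortest closed walk through both is least.

Suppose that $y,y'\in S$ know $v$ and $v'$, respectively. Then $v$ knows $y$ and $v'$ knows $y'$, so $y$ and $y'$ are maximal. Neither knows the other, since otherwise one of $v,v'$ would know the other. In particular $y\ne y'$, which proves assumption 1. A closed walk through $y$ and $y'$ has length at least $\ell$ by the choice of $T$, which proves assumption 3. ∎

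**Corollary 5.3.** *Let $G_{\mathcal K}$ be totally disconnected and let $\tau$ be arbitrary. If $G_{\mathcal P}$ is complete, a universal strategy exists if and only if the nodes can be ordered so that each knows all earlier ones. If $G_{\mathcal P}$ is a directed ring, a universal strategy exists if and only if some node knows all nodes. When these conditions fail, $L^*(\delta)<\infty$ for all $\delta$.*

*Proof:* In both graphs, every strongly connected set with at least two nodes is the node set of a cycle. By Theorem 5.2, (S) is then necessary and sufficient. For the ring, (S) is the stated condition. For the complete graph, an ordering of the stated kind implies (S). Conversely, (S) produces such an ordering by repeatedly removing a node that knows all remaining nodes. ∎

**Remark 5.1.** On a directed ring, let every designer know all models except that of its predecessor. Each designer then lacks only one of the $n$ models, and each model is known to $n-1$ designers. Nevertheless, $L^*(\delta)$ is finite.

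With a long delay, no choice of measurements removes the need for a fully informed designer.

**Theorem 5.4.** *Let $\tau\ge n^2$ and let $G_{\mathcal K}$ be arbitrary. If some strongly connected set is not known in full by any node of the network, then $L^*(\delta)<\infty$ for all $\delta$.*

*Proof:* Use the plants from the proof of Lemma 5.1, with $\Sigma$, $T=S$, and $\ell\le\tau$ chosen as in case (iii) above. Every row of $M$ is independent of some coordinate of $t$, so Lemma 3.4 applies to $\chi$ itself. By (3),

$$
\log\chi=\sum_i\log p_i+\log\det(I-\lambda A)+O(\lambda^{\tau+1}).
$$

Each $\log p_i$ is annihilated by $\Delta$. Thus (6) holds for $\chi$, and the proof ends as before. ∎

Without any of the hypotheses (i)–(iii), condition (S) need not be necessary. We illustrate this with designers who know a neighbourhood of fixed radius. A *block* of a connected undirected graph is a maximal two-connected subgraph or a bridge.

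**Theorem 5.5.** *Let $\tau=0$, let $G_{\mathcal K}$ be totally disconnected, and let $G_{\mathcal P}$ be connected and bidirectional with $n\ge2$. Let $h$ be the largest diameter of a block. Suppose that each node knows exactly the nodes within distance $R$. If $R\ge h$, there is a deadbeat strategy. If $R<h/2$, then $L^*(\delta)<\infty$ for all $\delta$.*

*Proof:* Distances within a block equal distances in the whole graph. Any two nodes of a block lie on a common cycle, which has length two in the case of a bridge. If $R<h/2$, choose two nodes of a block at distance $h$. No node knows both, so Theorem 5.2(b)(i) applies.

Now let $R\ge h$, so that the nodes of each block know one another. Choose a root node, and write each block as $S\cup\{v\}$, where $v$ is its node nearest to the root. The sets $S$ partition the nodes other than the root.

On each $S$, use the construction of Theorem 5.2(a) to obtain preliminary subcontrollers with $\det M_{SS}\equiv1$. At the root, use Lemma 3.2 to make the diagonal entry equal to $1$. For each block, form the polynomial

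$$
\phi_S=\lambda A_{vS}M_{SS}^{-1}M_{Sv}
$$

from these preliminary subcontrollers. Designer $v$ can compute it. Now add $p_v\phi_S/(\lambda b_{vv})$ to $\kappa_{vv}$ for every block. This subtracts $p_v\phi_S$ from $M_{vv}$ and changes no other entry.

Eliminate the sets $S$ by Schur complements, from the leaves of the block tree towards the root. Eliminating $S$ adds $p_v\phi_S$ to the $(v,v)$ entry and changes no other remaining entry. Inductively, each $M_{SS}$ has therefore returned to its preliminary value when its turn comes, and so has the root entry. Hence $\chi\equiv1$. The polynomials $p_i$ were not changed, so the strategy is deadbeat. ∎

**Remark 5.2.** In the setting of Theorem 5.5, the models of immediate neighbours suffice on every tree. On a square grid, the required radius is proportional to the diameter of the network.

## 6 Critical Coupling on Long Cycles

The preceding bounds on $L^*$ are finite but not explicit. On long cycles we can identify the limit exactly. Put $\bar\delta=\max\{1,\delta\}$.

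**Theorem 6.1.** *Let $\tau=0$ and let $G_{\mathcal K}$ be totally disconnected.*

*(a) For all plant and design graphs, $L^*(\delta)\ge1/\bar\delta$. Every $L<1/\bar\delta$ is handled by a strategy in which subcontroller $i$ depends only on $a_{ii}$, $b_{ii}$, and $d_{ii}$.*

*(b) For every $s$, $\delta$, and $\eta>0$ there is an $m_0$ with the following property. Suppose that $G_{\mathcal P}$ has a cycle of length $m\ge m_0$ containing a set $T$ of $s$ nodes such that no node of the cycle knows all of $T$. Then*

$$
\frac1{\bar\delta}\le L^*(\delta)\le\frac{1+\eta}{\bar\delta}.
$$

*Proof:* (a) Choose $\sigma$ with $L\bar\delta<\sigma<1$. If $|d_{ii}|<1$, let $p_i=q_i=1$. Otherwise, let

$$
p_i=1-d_{ii}\lambda,\qquad q_i=1-\sigma\lambda/d_{ii}.
$$

Since $p_i(0)=q_i(0)=1$, we can choose a polynomial $\kappa_{ii}$ such that $M_{ii}=q_i$.

For real $d\neq0$ and $|\lambda|=1$, we have $|1-d\lambda|=|d|\,|1-\lambda/d|$. Also, $\sigma|1-y|\le|1-\sigma y|$ for $|y|\le1$. Hence $|p_i/q_i|\le\bar\delta/\sigma$ on the unit circle, and by the maximum principle on the closed disc. There,

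$$
\sum_{j\ne i}|M_{ij}|\le L|p_i|<|q_i| .
$$

Thus $M$ is strictly diagonally dominant, and Lemma 3.1 applies.

(b) Choose $\rho<1$ with $\rho^{-2}<1+\eta$, and also $\rho>1/\delta$ if $\delta>1$. Take $N$ and $C$ from Lemma 3.4 with this $s$ and $\rho$ and with $r=2$. They do not depend on $m$.

Number the cycle as before and let $S=[m]$. For $t\in[N]^T$, put $a_{i,i-1}=Lt_i/N$ if $i\in T$, and $a_{i,i-1}=L$ if $i\in S\setminus T$. Let the other entries of $A$ vanish, and take $B=\epsilon I$ and $D=\delta I$. Suppose that a strategy accommodates these plants. With $q_i=M_{ii}$, the polynomials

$$
\chi^S_t=\prod_{i\in S}q_i-\lambda^m\prod_{i\in S}a_{i,i-1}p_i \tag{7}
$$

are zero-free in the disc and have cylinder rank at most two. Lemma 3.4 gives a box for which $X=\exp(\Delta\log\chi^S)$ satisfies $|X|\le e^C$ on $|\lambda|\le\rho$.

The function $X$ is an alternating product over the corners of the box. The factors $q_i$ cancel from it, since each is independent of some coordinate. Thus

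$$
X=\prod_t(1-g_t)^{\pm1},\qquad g_t=\lambda^m\prod_{i\in S}\frac{a_{i,i-1}p_i}{q_i}.
$$

It follows that $Y=(X-1)/\lambda^m$ is holomorphic in the disc, with

$$
|Y(0)|=\Big|\Delta\prod_{i\in S}a_{i,i-1}\Big|\ge L^mN^{-s},\qquad
\max_{|\lambda|=\rho}|Y|\le(e^C+1)\rho^{-m}.
$$

If $\delta\le1$, the maximum principle gives $L^mN^{-s}\le(e^C+1)\rho^{-m}$.

If $\delta>1$, every $p_i$ vanishes at $1/\delta$ by Lemma 3.1. Since (7) does not vanish there, no $q_i$ does. Hence every $g_t$, and therefore $Y$, has a zero of order at least $m$ at $1/\delta$. Jensen's inequality improves the preceding bound by the factor $(\rho\delta)^{-m}$.

In both cases,

$$
L\bar\delta\le\rho^{-2}\big(N^s(e^C+1)\big)^{1/m}.
$$

The right side is less than $1+\eta$ for all sufficiently large $m$. ∎

**Remark 6.1.** Consider a ring on which each designer knows an arc containing at most 99% of the nodes. For large rings, 200 evenly spaced nodes form an admissible set $T$. For constant disturbances, the critical coupling therefore tends to $1$, and the proportional-integral controllers of part (a) attain this limit. If a single designer knows the whole ring, the critical coupling is infinite.

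**Remark 6.2.** The cycle must be long for the small-gain bound to be sharp. On a ring of $m$ nodes with $D=0$, take all $p_i=1$, $q_1=1+\sigma\lambda^{2m}$ with $0<\sigma<1$, and the other $q_i=1$. Then $\chi=1-c\lambda^m+\sigma\lambda^{2m}$ with $c=\prod_ia_{i,i-1}$. This polynomial has no zero in the closed disc when $|c|<1+\sigma$. Hence $L^*(0)\ge2^{1/m}$.

## 7 Periodic Deadbeat Control Design Strategy

Periodic feedback can remove fixed modes [20]. On a ring, it can also remove the obstacle found in this paper.

**Theorem 7.1.** *Let $G_{\mathcal P}$ be a directed ring with $n\ge2$, possibly with self-loops, and let $\tau=0$ and $D=0$. There is a periodic sequence $f(k)\in\mathbb R^n$, independent of the plant, such that*

$$
u_i(k)=b_{ii}^{-1}\big(a_{i,i-1}f_i(k)-a_{ii}\big)x_i(k)
$$

*brings the state of every such plant to zero in finite time.*

*Proof:* Let $\Lambda=\operatorname{diag}(a_{i,i-1})$, let $c=\det\Lambda$, and let $\Pi$ be the cyclic shift with $(\Pi x)_i=x_{i-1}$. The closed-loop transition matrix is $\Lambda(\Pi+F)$, where $F=\operatorname{diag}(f_i(k))$. Since $(\Lambda\Pi)^n=cI$, one step with $F$ followed by $n-1$ steps with $F=0$ gives $c(I+\Pi^{-1}F)$.

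The matrices $I+\Pi^{-1}F$ include all $I+\gamma e_{i-1}e_i^T$ with $\gamma\in\mathbb R$. Finite products of these make up $SL_n(\mathbb R)$. They also include $I-\Pi^{-1}$, which annihilates the all-ones vector.

Given a nonzero product, multiply it by an element of $SL_n(\mathbb R)$ that maps a vector in its range to the all-ones vector, and then by $I-\Pi^{-1}$. This lowers the rank, so some finite product is zero. Repeat the corresponding sequence periodically. As $w(k)=0$ for $k\ge1$, the state vanishes after two periods. ∎

This strategy uses only local models and local measurements. By Theorem 4.2, no time-invariant strategy with the same information stabilizes all these plants.

## 8 Conclusions

We studied when linear time-invariant disturbance accommodation is possible with limited plant model information, for scalar subsystems with a common input delay.

With local models, the answer is complete for all plant graphs, control graphs, and delays: the couplings that cannot be cancelled must be acyclic. With local measurements, condition (S) is the exact answer for complete plant graphs, directed rings, transitive design graphs, and delays $\tau\ge n^2$. With local measurements and no delay, the small-gain bound is asymptotically exact on long cycles that satisfy the hypothesis of Theorem 6.1.

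We have not obtained an exact condition for arbitrary triples of graphs. In particular, the case of local measurements, short delay, and a general nontransitive design graph remains open. The constants $L_m$ and $m_0$ come from compactness and Ramsey arguments and are not explicit. It is also open whether periodic linear subcontrollers with local models and local measurements suffice on every plant graph.

## References

[1] F. Farokhi, C. Langbort, and K. H. Johansson, "Decentralized disturbance accommodation with limited plant model information," arXiv:1112.5032, 2011.

[2] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[3] F. Farokhi, C. Langbort, and K. H. Johansson, "Optimal structured static state-feedback control design with limited model information for fully-actuated systems," *Automatica*, vol. 49, 2013.

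[4] F. Farokhi, H. Sandberg, and K. H. Johansson, "Optimal H-infinity control design under model information limitations and state measurement constraints," arXiv:1307.5903, 2013.

[5] F. Farokhi and K. H. Johansson, "Adaptive control design under structured model information limitation: A cost-biased maximum-likelihood approach," *Systems Control Lett.*, vol. 75, 2015.

[6] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, 2023.

[7] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[8] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Automat. Control*, vol. 18, 1973.

[9] E. J. Davison, "The robust decentralized control of a general servomechanism problem," *IEEE Trans. Automat. Control*, vol. 21, 1976.

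[10] D. Q. Mayne, "The design of linear multivariable systems," *Automatica*, vol. 9, 1973.

[11] E. J. Davison and W. Gesing, "Sequential stability and optimization of large scale decentralized systems," *Automatica*, vol. 15, 1979.

[12] V. Blondel, *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

[13] A. Eremenko, "Simultaneous stabilization, avoidance and Goldberg's constants," arXiv:1208.0778, 2012.

[14] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[15] H. Cartan, "Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications," *Ann. Sci. École Norm. Sup.*, vol. 45, 1928.

[16] K. Yamanoi, "Bloch's principle for holomorphic maps into subvarieties of semi-abelian varieties," arXiv:2304.05715, 2023.

[17] R. L. Graham, B. L. Rothschild, and J. H. Spencer, *Ramsey Theory*, 2nd ed. Wiley, 1990.

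[18] A. K. Chandra, M. L. Furst, and R. J. Lipton, "Multi-party protocols," in *Proc. 15th ACM Symposium on Theory of Computing*, 1983.

[19] L. Babai, N. Nisan, and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. System Sci.*, vol. 45, 1992.

[20] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Automat. Control*, vol. 26, 1981.
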